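# Sharp Thresholds for Approximation and Estimation by Randomized Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized mixture model of Nguyen, Wang and McLachlan has $n$ components with random centres and with inverse scales drawn uniformly from $[0,\omega]^d$. Only its weights are fitted. We ask how many components it needs for a given $\omega$, and how many it can tolerate. The usual Monte Carlo weights require $n\gg\omega^d$. We prove that the true threshold for approximation is $n\gg(\omega/\log\omega)^d$. At this threshold we compute the exact limiting error for stable real weights. Its profile is exponential in dimension one and the reciprocal of a Bessel function in dimension two. For normal components and $N$ observations, we then give necessary and sufficient conditions on $(n,\omega,N)$ for consistency of the maximum likelihood estimator. Consistency is possible when both $n$ and $\omega^d$ are much larger than $N$, and some $n$ achieves it exactly when $\omega^d\le N\exp\{o((\log N)^{2/3})\}$. This overparameterized regime disappears when the centres are resampled from the data.

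## 1 Introduction

A randomized neural network draws its hidden parameters once and fits only its output weights. The random vector functional-link (RVFL) network of [9] is a standard example. It was adapted to probability density functions (PDFs) in [15], where the resulting randomized mixture model (MM) is fitted by a concave likelihood maximization.

We first recall the construction. Let $\mathbb I=[0,1]^d$, and let the target $f$ be a PDF that vanishes off $\mathbb I$ and satisfies $f\le M$. Let $\phi$ be a hump-shaped PDF on $\mathbb R$, that is, one that is bounded, even, and nonincreasing on $[0,\infty)$. Put $\Phi(u)=\prod_{j=1}^d\phi(u_j)$ and $\sigma=\int\Phi^2$. Products and quotients of vectors are taken coordinatewise.

Draw centres $Y_1,\dots,Y_n$ from a PDF $p$ on $\mathbb I$, with $0<\underline p\le p\le\bar p$ there. Draw $W_1,\dots,W_n$ uniformly from $[0,\omega]^d$. All draws are independent. The model is

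$$
f_\alpha=\sum_{i=1}^n\alpha_i\varphi_i,\qquad \varphi_i=V_iK_i,\qquad K_i(x)=\Phi\big(W_i(x-Y_i)\big),\qquad V_i=\prod_{j=1}^dW_{ij}. \tag{1}
$$

It is a mixture when $\alpha$ belongs to the probability simplex $\mathbb S_n$.

In [15], the weights are $\alpha_i=f(Y_i)/(np(Y_i))$, and $n\to\infty$ is taken before $\omega\to\infty$. A user must choose the two numbers together. With these weights the integrated variance is

$$
n^{-1}\Big\{\sigma(\omega/2)^d\int f^2/p+O(1)\Big\},
$$

so mean square convergence requires $n/\omega^d\to\infty$. This condition looks unavoidable, since a typical component occupies a volume of order $\omega^{-d}$. Is it still necessary when the weights are fitted? If not, which pairs $(n,\omega)$ work?

The available results give sufficient conditions. Monte Carlo bounds for ridge-type RVFL networks appear in [13] and [17]. For mixtures with a common inverse scale $\omega$, the bounds of [14] contain the approximation term $\omega^d/n$ and an estimation term of order at least $\omega^d/N$. Normal mixture sieves are studied in [6] and [7]. For arbitrary dictionaries of $n$ PDFs, the worst-case estimation error is of order $n/N$ when $n\le N$ [2]. The likelihood bounds of [3] permit larger dictionaries, but assume bounded density ratios, which do not hold uniformly in (1). Consistency for growing $n$ was left open in [15].

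We give conditions that are both necessary and sufficient, as [4] did for kernel estimators. They are expressed through

$$
\lambda=n/\omega^d\qquad\text{and}\qquad\gamma=\lambda(\log\omega)^d .
$$

The logarithm comes from a special property of the uniform law on inverse scales. Wide components are rare, but their volume exactly offsets their rarity. Each dyadic range of scales therefore covers a volume of order $\lambda$, and the number of ranges is of order $(\log\omega)^d$.

Accumulation of coverage across scales is known in complex analysis. It characterizes random sampling sequences for Hardy spaces [11] and random representing systems of Cauchy kernels [8]. Those results concern infinite systems of analytic kernels, and give neither an error profile nor a statistical statement. The chains in our critical window also underlie the monotone and bm Poisson laws of noncommutative probability [12, 16]. That theory suggested our formula, although the proof does not use it.

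Section 2 treats approximation and Section 3 treats maximum likelihood estimation. Section 4 records what remains open.

## 2 Main Results

Limits are taken along an arbitrary sequence of pairs $(n,\omega)$ with $\omega\to\infty$. Norms are over $\mathbb R^d$. The letter $C$ denotes constants that do not change along the sequence.

**Theorem 1.** *Let $\Delta=\min_{\alpha\in\mathbb S_n}\|f-f_\alpha\|_1$. (a) If $\gamma\to\infty$, then $\mathbb E\Delta\to0$. (b) If $\gamma$ is bounded, then $\liminf\mathbb E\Delta>0$. (c) If $\gamma\to0$, then $\mathbb E\Delta\to2$.*

To describe the transition, we allow real weights, as in an RVFL network, and use the mean square distance of [9, 15]. The weights may depend on $f$ and on all of the components. We call a sequence of weight vectors *stable* if

$$
\mathbb E\sum_i\alpha_i^2\|\varphi_i\|_2^2=O(1).
$$

Ridge regression on the normalized components, with any fixed positive penalty, gives stable weights. Nonnegative weights with bounded mean square error are also stable, since then $\sum_i\alpha_i^2\|\varphi_i\|_2^2\le\|f_\alpha\|_2^2$.

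**Theorem 2.** *Suppose that $\gamma\to c\in(0,\infty)$, and define*

$$
\Psi(s)=\sum_{k=0}^\infty\frac{s^k}{(k!)^d},\qquad \mathcal E=\int\frac{f(x)^2}{\Psi(c\,p(x)/\sigma)}\,dx .
$$

*Every stable sequence satisfies $\liminf\mathbb E\|f-f_\alpha\|_2^2\ge\mathcal E$, and some stable sequence satisfies $\mathbb E\|f-f_\alpha\|_2^2\to\mathcal E$.*

For $d=1$ we have $\Psi(s)=e^s$. For $d=2$ we have $\Psi(s)=I_0(2\sqrt s)$, where $I_0$ is the modified Bessel function. The kernel enters only through $\sigma$.

The proof of Theorem 2 does not use the lower bound on $p$, so the formula also identifies the best law for the centres. When $d=1$, minimizing the convex functional $\int f^2e^{-cp/\sigma}$ gives $p=(\sigma/c)\log_+(f^2/\tau)$, with $\tau$ fixed by $\int p=1$. This generally differs from the choice $p=f$, which is best for the Monte Carlo weights.

### 2.1 The Approximation Threshold

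Call a component *regular* if $W_i\in(1,\omega)^d$, and *flat* otherwise. Write the inverse scale of a regular component as $w=(\omega^{t_1},\dots,\omega^{t_d})$, where $t\in\mathbb T=(0,1)^d$. For $z=(y,t)$, put $v=\prod_jw_j$, $K_z(x)=\Phi(w(x-y))$ and $\varphi_z=vK_z$. Since $dw=v(\log\omega)^d\,dt$, the regular components have mean measure

$$
\mu(dz)=\gamma\,v\,p(y)\,dy\,dt. \tag{2}
$$

For the flat components, the bound $\int_0^1\phi(w_j(x_j-y_j))\,dy_j\le\min\{\phi(0),1/w_j\}$ gives

$$
\sup_x\ \mathbb E\sum_{i\text{ flat}}K_i(x)\le d\,\bar p\,\lambda\,\phi(0)\{\phi(0)+\log\omega\}^{d-1}\le\frac{C\gamma}{\log\omega}. \tag{3}
$$

Finally, let $m(s)=\int\min\{1,s\Phi(u)\}\,du$. By dominated convergence, $m(s)/s$ decreases to zero as $s\to\infty$.

*Proof of Theorem 1.* For Part (a), set

$$
\tilde g=\frac1\gamma\sum_{i\text{ regular}}\frac{f(Y_i)}{p(Y_i)}K_i,\qquad \psi(x)=\int_{\mathbb T}v\,\Phi(wx)\,dt. \tag{4}
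$$

By (2), $\mathbb E\tilde g=\psi\star f$. This tends to $f$ in $\mathcal L_1$, because every $w_j\to\infty$ for fixed $t$. Also

$$
\int\operatorname{Var}\tilde g\le\frac\sigma\gamma\int f^2/p\to0.
$$

Hence $\mathbb E\int_{\mathbb I}|\tilde g-f|\to0$. Since $\tilde g\ge0$ and $\mathbb E\int\tilde g=1$, it follows that $\mathbb E\|\tilde g-f\|_1\to0$. Let $g=\tilde g/\int\tilde g$, or $g=\varphi_1$ if $\tilde g=0$. Then $g$ is a mixture and $\|g-f\|_1\le2\|\tilde g-f\|_1$.

For the other parts, let $S=\sum_iK_i$, and choose $A$ so that $\epsilon=m(A)/A<1$. Given $\alpha\in\mathbb S_n$, let $\beta$ be the total weight of the components with $\alpha_iV_i>AM$. Each of them satisfies $\int\min(M,\alpha_i\varphi_i)\le\epsilon\alpha_i$. The remaining terms of $f_\alpha$ have mass $1-\beta$ and sum to at most $AMS$. Thus the overlap $O=\int\min(f,f_\alpha)$ satisfies

$$
O\le\int\min(f,AMS)+\epsilon\beta\qquad\text{and}\qquad O\le1-\beta+\epsilon\beta .
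$$

Averaging these inequalities with weights $1-\epsilon$ and $\epsilon$ eliminates $\beta$. As $\|f-f_\alpha\|_1=2(1-O)$, we obtain

$$
\Delta\ge2(1-\epsilon)\int(f-AMS)_+. \tag{5}
$$

By (2) and (3), $\sup_x\mathbb ES(x)\le C\gamma$. Part (c) follows, since $\epsilon$ can be arbitrarily small.

Now let $\gamma\le\bar\gamma$ and fix $\tau>0$. We have $\mathbb Ee^{-\tau S(x)}=(1-q)^n$, where

$$
nq=n\,\mathbb E\{1-e^{-\tau K_1(x)}\}\le\gamma\bar p\,m(\tau)+C\tau\gamma/\log\omega .
$$

Here $q\to0$ uniformly in $x$, because $\gamma/n\to0$. With $\delta=1/(2AM)$, it follows that

$$
\liminf\ \inf_x\mathbb P\{S(x)\le\delta\}\ge e^{-\bar\gamma\bar p\,m(\tau)}-e^{-\tau\delta}.
$$

The right side is positive for large $\tau$, since $m(\tau)=o(\tau)$. Part (b) follows from (5) and $\int(f-\frac12)_+\ge\frac12$. ∎

### 2.2 The Critical Window

We prove Theorem 2 by constructing the limiting residual explicitly.

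We may replace the sample of components by a Poisson sample. Indeed, $n\to\infty$, and Poisson samples of means $n\pm n^{2/3}$ can be coupled to contain, or be contained in, the original sample with probability tending to one. Transfer the weights from the smaller sample to the larger, and use zero weights if the inclusion fails. This adds at most $o(1)$ to the mean square error. Conditional expectation removes any dependence on the auxiliary randomness without increasing the error or the stability bound. Neither Poisson mean changes the limit $c$.

The regular components now form a Poisson process $\eta$ with intensity (2), independent of the flat components. Put $\tilde\eta=\eta-\mu$.

Write $t\prec t'$ for strict inequality in every coordinate. In this subsection, $t^1,\dots,t^k$ denote points of $\mathbb T$, and $w^l,v^l$ are the quantities associated with $t^l$. The set

$$
\mathbb T_k=\{\mathbf t=(t^1,\dots,t^k):t^1\prec\dots\prec t^k\}
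$$

has volume $(k!)^{-d}$. A *chain* is a tuple $\mathbf z$ of points $z^l=(y^l,t^l)$ with $\mathbf t\in\mathbb T_k$. Put $K_{\mathbf z}=\prod_lK_{z^l}$. When $k=0$, this product is one and the condition $t^k\prec t$ is regarded as true.

For a bounded function $H$ on chains, let $J_k(H)=\int H\,d\tilde\eta^{\otimes k}$. We use two standard facts [10, Chs. 4 and 12]:

$$
\mathbb E\sum_{z\in\eta}F(z,\eta)=\int\mathbb EF(z,\eta+\delta_z)\,\mu(dz)\qquad(F\ge0), \tag{6}
$$

$$
\mathbb E\,J_k(H)J_l(H')=\mathbf 1\{k=l\}\int HH'\,d\mu^{\otimes k}. \tag{7}
$$

These are the Mecke formula and the Wiener–Itô isometry. No factorial appears in (7), because at most one ordering of a set of points is a chain. Define

$$
R_t(x)=\sum_{k\ge0}(-\sigma)^{-k}J_k\big(K_{\mathbf z}(x)\mathbf 1\{t^k\prec t\}\big),
$$

and define $R(x)$ by omitting the indicator. If $L$ is the total mass of $\eta+\mu$, the chains of length $k$ have $(\eta+\mu)^{\otimes k}$-measure at most $L^k/k!$. The series therefore converge absolutely, which justifies the rearrangements below. They also converge in mean square, by (7).

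The next lemma expresses the separation of scales.

**Lemma 1.** *Fix $h\in\mathcal L_2$, $\mathbf t\in\mathbb T_k$, $t\in\mathbb T$, and a finite signed measure $\nu$ on $\mathbb R^d$ with total variation $\|\nu\|$. Let*

$$
D_k(h,\nu)=\int\Big[\int(hK_{\mathbf z})(x+u/w)\,\nu(du)\Big]^2dx\prod_{l=1}^kv^l\,dy^l,
$$

*where all variables range over $\mathbb R^d$. Then $D_k\le\sigma^k\|h\|_2^2\|\nu\|^2$. Moreover, $D_k\to0$ if (i) $t^k\prec t$ and $\nu(\mathbb R^d)=0$, or if (ii) $t^k_j>t_j$ for some $j$ and $\nu$ has a density.*

*Proof.* Assume $h\ne0$. Take independent random vectors $\xi^0,\dots,\xi^k$, where $\xi^0$ has PDF proportional to $|\hat h|^2$ and the others have PDF proportional to $|\hat\Phi|^2$. Put $\xi=\xi^0+\sum_lw^l\xi^l$. By Plancherel's theorem, for every $b\in\mathbb R^d$,

$$
\int(hK_{\mathbf z})(x+b)\,(hK_{\mathbf z})(x)\,dx\prod_lv^l\,dy^l=\sigma^k\|h\|_2^2\,\mathbb Ee^{ib^\top\xi}.
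$$

Expanding the square gives $D_k=\sigma^k\|h\|_2^2\,\mathbb E|\hat\nu(\xi/w)|^2$, which proves the bound. In case (i), $\xi/w\to0$ almost surely and $\hat\nu(0)=0$. In case (ii), $|\xi_j/w_j|=(w^k_j/w_j)\,|\xi^k_j+o(1)|\to\infty$ almost surely, and the Riemann–Lebesgue lemma applies. ∎

By (7), for fixed $h$, $t$ and $\nu$,

$$
\mathbb E\Big\|\int(hR_t)(\cdot+u/w)\,\nu(du)\Big\|_2^2\le\sum_k\Big(\frac{\gamma\bar p}{\sigma^2}\Big)^k\int_{\mathbb T_k}\mathbf 1\{t^k\prec t\}\,D_k(h,\nu)\,d\mathbf t. \tag{8}
$$

The right side is at most $C\|h\|_2^2\|\nu\|^2$. If $\nu(\mathbb R^d)=0$, it tends to zero by Lemma 1(i) and dominated convergence.

*Proof of Theorem 2.* Put $\theta=cp/\sigma$ and

$$
f_0=\frac f{\Psi(\theta)},\qquad r=f_0R,\qquad U_t=\Psi\Big(\theta\prod_j(1-t_j)\Big),\qquad a_t=\sigma^{-1}U_tf_0R_t .
$$

*Step 1: the size of $r$.* By (7),

$$
\mathbb E\|r\|_2^2=\int f_0(x)^2\sum_k\Big(\frac\gamma{\sigma^2}\Big)^k\int_{\mathbb T_k}\prod_{l=1}^k\Big[\int\Phi(u)^2p(x+u/w^l)\,du\Big]d\mathbf t\,dx .
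$$

Each bracket is bounded by $\sigma\bar p$ and tends to $\sigma p$ in $\mathcal L_1$. Hence $\mathbb E\|r\|_2^2\to\int f_0^2\,\Psi(\theta)=\mathcal E$.

*Step 2: stable weights with residual $r$.* Let $s=\sum_{z\in\eta}a_t(y)K_z$, which has the form (1). Adding the point $z=(y,t)$ to $\eta$ does not change $a_t$. Thus (6), and (8) with $\nu=\delta_0$, give

$$
\mathbb E\sum_{z\in\eta}a_t(y)^2\|K_z\|_2^2\le\gamma\sigma\bar p\int_{\mathbb T}\mathbb E\|a_t\|_2^2\,dt=O(1).
$$

So the weights of $s$ are stable.

Termwise integration gives $\theta\int_{t'\succ t}U_{t'}\,dt'=U_t-1$, including at $t=0$. We claim that this implies the exact identity

$$
f(x)-r(x)=\int a_t(x)K_z(x)\,\tilde\eta(dz)+c\,p(x)\int_{\mathbb T}a_t(x)\,dt. \tag{9}
$$

Expand the right side in chain integrals. Its term of order zero is $f_0(U_0-1)=f-f_0$. For $k\ge1$, its integrand is $(-\sigma)^{-k}f_0K_{\mathbf z}$ multiplied by $-U_{t^k}+(U_{t^k}-1)=-1$. This proves (9).

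Subtracting (9) from $s(x)$ gives

$$
\begin{aligned}
(s-f+r)(x)={}&\int[a_t(y)-a_t(x)]K_z(x)\,\tilde\eta(dz)\\
&+\int_{\mathbb T}\Big[\gamma\int(pa_t)(x+u/w)\Phi(u)\,du-c\,(pa_t)(x)\Big]dt .
\end{aligned}
$$

The first term is a sum of chain integrals whose last point is $z$. By (7), its expected squared norm is at most

$$
\gamma\bar p\int_{\mathbb T}\int\Phi(u)^2\,\mathbb E\|a_t(\cdot+u/w)-a_t\|_2^2\,du\,dt .
$$

This tends to zero by (8) with $\nu=\delta_u-\delta_0$, and dominated convergence. The second term tends to zero in mean square by (8) with $\nu=\Phi(u)\,du-\delta_0$, together with $\gamma\to c$. Therefore

$$
\mathbb E\|f-s-r\|_2^2\to0. \tag{10}
$$

With Step 1, this proves that $\mathcal E$ is attained.

*Step 3: near orthogonality.* We show that

$$
\mathbb E\sum_i\frac{\langle r,\varphi_i\rangle^2}{\|\varphi_i\|_2^2}\to0. \tag{11}
$$

Since $\|\varphi_i\|_2^2=\sigma V_i$, Jensen's inequality bounds each summand by $\sigma^{-1}\int r^2K_i$. The flat components are independent of $r$, so their contribution vanishes by (3).

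Let $r^{+z}$ denote $r$ computed from $\eta+\delta_z$. By (6), the regular components contribute at most

$$
\frac{\gamma\bar p}{\sigma}\int_{\mathbb T}\int\mathbb E\langle r^{+z},\varphi_z\rangle^2\,dy\,dt .
$$

Let $\chi=\chi(\mathbf t,t)$ equal one if $t$ can be inserted into $\mathbf t$ to form a longer chain, and zero otherwise. Then

$$
r^{+z}(x)=f_0(x)\sum_k(-\sigma)^{-k}J_k\big(K_{\mathbf z}(x)\,[1-\chi K_z(x)/\sigma]\big).
$$

By (7), the contribution is at most

$$
\frac{\gamma\bar p}\sigma\sum_k\Big(\frac{\gamma\bar p}{\sigma^2}\Big)^k\int_{\mathbb T}\int_{\mathbb T_k}D_k(f_0,\nu_\chi)\,d\mathbf t\,dt,\qquad \nu_\chi=(\Phi-\chi\Phi^2/\sigma)\,du .
$$

If $t^k\prec t$, then $\chi=1$ and $\nu_\chi$ has mass zero, so Lemma 1(i) applies. Lemma 1(ii) applies to almost every other pair $(\mathbf t,t)$. As $\|\nu_\chi\|\le2$, dominated convergence proves (11).

*Step 4: the lower bound.* For any weights,

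$$
\|f-f_\alpha\|_2^2\ge\|r\|_2^2+2\langle r,s-f_\alpha\rangle+2\langle r,f-s-r\rangle .
$$

If $\alpha$ is stable, so are the weights of $s-f_\alpha$. By the Cauchy–Schwarz inequality, (10) and (11), both inner products have expectation tending to zero. Step 1 completes the proof. ∎

## 3 Density Estimation

In this section $\phi$ is the standard normal PDF. Let $X_1,\dots,X_N$ be independent observations from $f$, with law $P$ and empirical measure $P_N$. Let $n$ and $\omega\to\infty$ depend on $N\to\infty$. The maximum likelihood estimator (MLE) is $\hat f=f_{\hat\alpha}$, where $\hat\alpha$ is any measurable maximizer of $P_N\log f_\alpha$ over $\mathbb S_n$. We call it *consistent* if $\mathbb E\|\hat f-f\|_1\to0$.

Two schemes are considered in [15]. *Independent centres* are drawn from $p$, independently of the data. *Resampled centres* are drawn from $P_N$, with replacement. Put

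$$
\rho=\omega^d/N,\qquad\ell=\log(e+\rho).
$$

**Theorem 3.** *(a) With independent centres, the MLE is consistent if and only if*

$$
\gamma\to\infty\qquad\text{and}\qquad\min\{\rho,\ \lambda\ell^{3d/2}\}\to0 .
$$

*(b) With resampled centres, the MLE is consistent if and only if*

$$
\gamma\to\infty\qquad\text{and}\qquad\min\{\rho,\ n/N\}\to0 .
$$

The conditions do not involve $f$. A given sequence $(n,\omega)$ therefore works for every bounded target or for none.

**Corollary 1.** *Given $\omega\to\infty$, some choice of $n$ makes the MLE consistent if and only if $\ell=o((\log N)^{2/3})$ for independent centres, and if and only if $(\omega/\log\omega)^d=o(N)$ for resampled centres.*

*Proof.* The conditions in Part (a) imply $\ell^{3/2}=o(\log\omega)$. This follows by division along indices with $\rho\ge1$, and is automatic along the others. Conversely, under this condition we may take $\lambda\sim(\ell^{3/2}\log\omega)^{-d/2}$. Since $d\log\omega=\log N+\log\rho$, the condition is equivalent to $\ell^{3/2}=o(\log N)$. The second assertion is immediate from Part (b). ∎

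For example, let $d=1$, $\omega=N\exp\sqrt{\log N}$ and $n=\lceil\omega/(\log N)^{7/8}\rceil$. Then $n/N$ exceeds every power of $\log N$, and all but a vanishing fraction of the components have standard deviation below $1/N$. The unpenalized MLE is consistent with independent centres and inconsistent with resampled centres.

Both directions of the proof use the optimality condition

$$
P_N(\varphi_i/\hat f)\le1\qquad\text{for every }i, \tag{12}
$$

which follows by differentiating the log-likelihood from $\hat f$ towards $\varphi_i$.

### 3.1 Consistency of the Maximum Likelihood Estimator

We start with a version of the convexity argument used in [18] and [1]. Let $g$ be any mixture of the form (1), and put

$$
h_\alpha=\frac{g-f_\alpha}{g+f_\alpha},\qquad G=\sup_{\alpha\in\mathbb S_n}(P-P_N)h_\alpha .
$$

The inequality $(s-1)/(s+1)\le(s-1)/2$ for $s\geq0$, together with (12), gives $P_Nh_{\hat\alpha}\le0$. Also

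$$
\int gh_{\hat\alpha}=\frac12\int\frac{(g-\hat f)^2}{g+\hat f}\ge\frac14\|g-\hat f\|_1^2 .
$$

Since $|h_\alpha|\le1$, we obtain

$$
\tfrac14\|g-\hat f\|_1^2\le\|f-g\|_1+G. \tag{13}
$$

It suffices to find $g$ with $\mathbb E\|f-g\|_1\to0$ and $\mathbb EG\to0$.

**Lemma 2.** *Under either scheme, if $\rho\to0$ and $\mathbb E\|f-g\|_1\to0$, then $\mathbb EG\to0$.*

*Proof.* Partition $\mathbb I$ into $\lceil\omega/\epsilon\rceil^d$ congruent cubes $Q$. Let $\operatorname{osc}h(x)$ be the supremum of $|h(x')-h(x)|$ over the cube containing $x$. Since $W_{ij}\le\omega$, every mixture satisfies

$$
\int_{\mathbb I}\operatorname{osc}f_\alpha\le\zeta(\epsilon):=\int\sup_{\|u'-u\|_\infty\le\epsilon}|\Phi(u')-\Phi(u)|\,du ,
$$

and $\zeta(\epsilon)\to0$ as $\epsilon\to0$. Direct subtraction gives $g\operatorname{osc}h_\alpha\le2(\operatorname{osc}g+\operatorname{osc}f_\alpha)$. Comparing $h_\alpha$ with its infimum on each cube, we find

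$$
G\le2\|f-g\|_1+4\zeta(\epsilon)+\sum_Q|P(Q)-P_N(Q)| .
$$

The last sum has expectation at most $(\lceil\omega/\epsilon\rceil^d/N)^{1/2}\to0$. Now let $\epsilon\to0$. ∎

When $\rho$ is not small, we call a component *broad* if $V_i\le N$, and *narrow* otherwise. Let $n_0$ be the number of broad components. Write $f_\alpha=f_\alpha^0+f_\alpha^1$ for the broad and narrow parts. We have

$$
\mathbb E\,n_0/N\le C\lambda\ell^d,\qquad\mathbb E\sum_{i\text{ narrow}}V_i^{-1}\le\lambda\ell^d. \tag{14}
$$

For the first bound, note that $n/N=\lambda\rho$, which settles the case $\rho<1$. For $\rho\ge1$, use $\mathbb P(V_i\le N)=\rho^{-1}\sum_{k<d}(\log\rho)^k/k!$. For the second bound, note that $V_i>N$ forces $W_{ij}>\omega/\rho$ for every $j$.

The next lemma shows that the narrow components, however numerous, can affect only a few observations.

**Lemma 3.** *With independent centres, if $\lambda\ell^{3d/2}\to0$, then $\mathbb E\sup_{\alpha\in\mathbb S_n}P_N\min(1,f^1_\alpha)\to0$.*

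*Proof.* Fix $\epsilon>0$ and condition on the components. For narrow $i$ and $b\ge0$, let

$$
T_i(b)=\sum_{k=1}^N\min\{1,b\varphi_i(X_k)/N\},\qquad\Xi_i=\sup_{b\ge0}\{T_i(b)-\epsilon b\}.
$$

For every $\alpha\in\mathbb S_n$,

$$
P_N\min(1,f_\alpha^1)\le\frac1N\sum_{i\text{ narrow}}T_i(N\alpha_i)\le\epsilon+\frac1N\sum_{i\text{ narrow}}\Xi_i. \tag{15}
$$

For the normal kernel, $m(s)\le C(1+\log s)^{d/2}$ when $s\ge1$. Put $q_i=(N/V_i)\{1+\log(V_i/N)\}^{d/2}$, which is bounded by a constant. The summands of $T_i(b)$ are independent and lie in $[0,1]$. Hence, for $b\ge1$,

$$
\operatorname{Var}T_i(b)\le\mathbb ET_i(b)\le M\frac N{V_i}\,m(bV_i/N)\le Cq_i\sqrt b .
$$

Choose $b_0\ge1$, independently of $i$ and $N$, so that $\mathbb ET_i(2b)\le\epsilon b/2$ for $b\ge b_0$. For such $b$, the inequality $(x-a)_+\le x^2/(4a)$, valid for $a>0$, gives

$$
\mathbb E\{T_i(2b)-\epsilon b\}_+\le\frac{\operatorname{Var}T_i(2b)}{2\epsilon b}\le\frac{Cq_i}{\epsilon\sqrt b}.
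$$

Since $T_i$ is nondecreasing,

$$
\Xi_i\le T_i(b_0)+\sum_{j\ge0}\{T_i(2^{j+1}b_0)-\epsilon2^jb_0\}_+ .
$$

Thus $\mathbb E\Xi_i\le C_\epsilon q_i$. Finally, $q_i\le(2\ell)^{d/2}N/V_i$. Averaging over the components and using (14), the right side of (15) has expectation at most $\epsilon+C_\epsilon\lambda\ell^{3d/2}$. ∎

We also need a Vapnik–Chervonenkis bound [5, Chs. 3 and 4]. If $u$ ranges over a fixed vector space of functions of dimension at most $k$, then

$$
\mathbb E\sup_u|(P-P_N)\{u>0\}|\le C\sqrt{k/N}. \tag{16}
$$

*Proof of sufficiency in Theorem 3.* By passing to subsequences, we may assume that one fixed entry of the minimum tends to zero.

For Part (a), take $g$ from the proof of Theorem 1(a). It is independent of the data. Lemma 2 covers the case $\rho\to0$, so suppose that $\lambda\ell^{3d/2}\to0$.

Let $h_\alpha^0=(g-f^0_\alpha)/(g+f^0_\alpha)$. The level set $\{h^0_\alpha>s\}$ equals $\{(1-s)g-(1+s)f^0_\alpha>0\}$. Conditionally on the components, (16) applies to these sets with $k=n_0+1$. Moreover, for $0<\delta<1$,

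$$
|h_\alpha-h^0_\alpha|\le2\min(1,f^1_\alpha/g)\le2\cdot\mathbf 1\{g<\delta\}+\frac2\delta\min(1,f^1_\alpha).
$$

We have $P(g<\delta)\le\|f-g\|_1+\delta$. By Jensen's inequality, Lemma 3 also holds with $P$ in place of $P_N$. Integrating (16) over $s\in[-1,1]$ therefore gives

$$
\mathbb EG\le C\sqrt{(\mathbb En_0+1)/N}+4\delta+o(1).
$$

By (14), and since $\delta$ is arbitrary, $\mathbb EG\to0$.

For Part (b), let $\tilde g=\gamma^{-1}\sum_{i\text{ regular}}K_i$. Given the data, its mean is $\psi\star P_N$, with $\psi$ as in (4), and its integrated variance is at most $\sigma/\gamma$. By Minkowski's inequality,

$$
\int\operatorname{Var}(\psi\star P_N)\le\frac{\|\psi\|_2^2}N\le\frac\sigma N\Big(\int_{\mathbb T}\sqrt v\,dt\Big)^2\le\sigma\rho\Big(\frac2{\log\omega}\Big)^{2d}.
$$

This tends to zero in both cases, because $\rho=(n/N)(\log\omega)^d/\gamma$. As in Theorem 1(a), normalizing $\tilde g$ gives a mixture $g$ with $\mathbb E\|f-g\|_1\to0$.

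If $\rho\to0$, apply Lemma 2. If $n/N\to0$, condition on the scales, the resampled indices and the observations at those indices. This fixes $g$ and the components, and leaves at least $N-n$ independent observations with law $P$. Applying (16) to these gives

$$
\mathbb EG\le C\sqrt{(n+1)/(N-n)}+2n/N\to0 .
$$

In every case, (13) yields consistency. ∎

### 3.2 Necessity of the Conditions

Consider the cubes $Q$ of the grid of mesh $1/\omega$ that lie in $\mathbb I$. Their total probability tends to one. Let $N_Q$ be the number of observations in $Q$. Call $Q$ *marked* if it contains the centre of a component with $W_i\in[\omega/2,\omega]^d$.

**Lemma 4.** *Fix $\epsilon>0$. Suppose that $\rho\ge\epsilon$ and that, given the data, each cube with $N_Q\ge1$ is marked with probability at least $\epsilon$. Then the MLE is inconsistent.*

*Proof.* A component that marks $Q$ is at least $(\omega\phi(1)/2)^d$ on $Q$. By (12),

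$$
\sup_Q\hat f\ge(\omega\phi(1)/2)^dN_Q/N .
$$

Let $Q^*$ be the concentric cube of side $3/\omega$. Fix $x\in Q$ and any component $\varphi_i$. Moving one coordinate of $x$ by at most $1/\omega$ in the direction of $Y_i$ multiplies $\varphi_i$ by at least $\phi(1)/\phi(0)$. Thus

$$
\int_{Q^*}\varphi_i\ge\omega^{-d}\{\phi(1)/\phi(0)\}^d\varphi_i(x).
$$

It follows that $\int_{Q^*}\hat f\ge c_1N_Q/N$ for marked $Q$, where $c_1>0$ depends only on $d$.

On the other hand, $\int_{Q^*}f\le3^dM/(\rho N)$, and almost every point lies in at most $3^d$ of the cubes $Q^*$. With $b=2\cdot3^dM/(c_1\rho)$, we obtain

$$
\|\hat f-f\|_1\ge\frac{c_1}{2\cdot3^dN}\sum_{Q\text{ marked}}N_Q\,\mathbf 1\{N_Q\ge b\}.
$$

Taking expectations,

$$
\mathbb E\|\hat f-f\|_1\ge\frac{c_1\epsilon}{2\cdot3^d}\sum_QP(Q)\,\mathbb P\{1+\operatorname{Bin}(N-1,P(Q))\ge b\}.
$$

Pass to a subsequence on which $\rho\to\rho_\infty\in[\epsilon,\infty]$. If $\rho_\infty=\infty$, then eventually $b\le1$, and the sum tends to one. Otherwise, the cubes with $P(Q)\ge\omega^{-d}/2$ carry probability at least $\frac12-o(1)$. For these cubes, the binomial law dominates one that converges to a Poisson law of mean $1/(2\rho_\infty)$. Since $b$ is bounded, the sum stays away from zero. ∎

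When $\lambda\to0$, few cubes are marked. Overfitting can still occur through the combined effect of many scales and of the normal tails.

**Lemma 5.** *With independent centres, suppose that $\lambda\le1$, $\rho\to\infty$ and $\lambda\ell^{3d/2}\ge\epsilon>0$. Then the MLE is inconsistent.*

*Proof.* Put $b=\sqrt{(\log\rho)/(4d)}$ and fix $x\in\mathbb I$. Suppose that a component satisfies

$$
W_{ij}\ge\omega e^{-b^2}\quad\text{and}\quad|W_{ij}(x_j-Y_{ij})|\le b\qquad\text{for all }j. \tag{17}
$$

Then $V_i\ge N\rho^{3/4}$ and $K_i(x)\ge(2\pi)^{-d/2}\rho^{-1/8}$. So $\varphi_i(x)\ge N\sqrt\rho$ for large $N$.

Since $\rho\le\omega^d$, the first condition in (17) gives $W_{ij}\ge\omega^{3/4}$, and eventually $b/W_{ij}\le\frac12$. The probability of (17) is therefore at least

$$
\underline p\,\omega^{-d}\Big(\int_{\omega e^{-b^2}}^\omega\frac bw\,dw\Big)^d=\underline p\,\omega^{-d}b^{3d}.
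$$

Let $\Gamma$ be the fraction of observations with $\max_i\varphi_i(X_k)\ge N\sqrt\rho$. Then $\mathbb E\Gamma\ge1-\exp(-\underline p\lambda b^{3d})$, which stays away from zero. By (12), $\hat f\ge\sqrt\rho$ at each of these observations.

Let $\mathcal A=\{i:P_N\varphi_i\ge\rho^{1/4}\}$ and $\beta=\sum_{i\in\mathcal A}\hat\alpha_i$. At the observations just described, write $1=\sum_i\hat\alpha_i\varphi_i/\hat f$. Using (12) for $i\in\mathcal A$, and $\hat f\ge\sqrt\rho$ for the other indices, we get

$$
\Gamma\le\beta+\rho^{-1/4}.
$$

Hence $\liminf\mathbb E\beta>0$.

We next show that the components in $\mathcal A$ occupy little volume. Given the components, $P_N\varphi_i$ has mean at most $M$ and variance at most $M\sigma V_i/N$. Apply Markov's inequality to the narrow components and Chebyshev's inequality to the broad ones. For $\rho^{1/4}\ge2M$, this gives

$$
\mathbb E\sum_{i\in\mathcal A}V_i^{-1}\le\frac M{\rho^{1/4}}\,\mathbb E\sum_{i\text{ narrow}}V_i^{-1}+\frac{4M\sigma}{\sqrt\rho}\,\frac{\mathbb En_0}N ,
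$$

which tends to zero by (14).

The box $\{x:\|W_i(x-Y_i)\|_\infty\le1\}$ has volume $2^d/V_i$ and carries at least $2^{-d}$ of the mass of $\varphi_i$. Integrating $\hat f-f$ over the union of these boxes, for $i\in\mathcal A$, gives

$$
\|\hat f-f\|_1\ge2^{-d}\beta-2^dM\sum_{i\in\mathcal A}V_i^{-1}.
$$

Taking expectations proves the lemma. ∎

*Proof of necessity in Theorem 3.* Suppose first that $\gamma$ is bounded along a subsequence. For independent centres, Theorem 1(b) gives inconsistency. For resampled centres, $\mathbb E(e^{-\tau S(x)}\mid X_1,\dots,X_N)=(1-q_X)^n$, where $\mathbb Eq_X$ is the value of $q$ for $p=f$. Jensen's inequality gives $\mathbb Ee^{-\tau S(x)}\ge(1-\mathbb Eq_X)^n$. The proof of Theorem 1(b) then applies with $\bar p=M$.

Suppose next that the minimum in Part (a) stays away from zero along a subsequence. Along a further subsequence, either $\lambda$ stays away from zero or $\lambda\to0$. In the first case, each cube is marked with probability at least $1-\exp(-2^{-d}\underline p\lambda)$, and Lemma 4 applies. In the second case $\rho\to\infty$, and Lemma 5 applies.

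Finally, suppose that the minimum in Part (b) stays away from zero along a subsequence. Given the data, each occupied cube is marked with probability at least $1-\exp(-2^{-d}n/N)$. Lemma 4 applies again. ∎

## 4 Conclusions

Uniform sampling of inverse scales spreads coverage evenly over the logarithmic scales. Fitted weights can use all of these scales, which lowers the approximation threshold from $\omega^d$ to $(\omega/\log\omega)^d$. With independent centres, overfitting involves only the scales finer than the resolution of the sample. This difference creates a regime of consistent estimation in which both $n$ and $\omega^d$ greatly exceed $N$. Resampling removes the regime, because it places narrow components directly on observations.

Three questions remain. First, the lower bound of Theorem 2 is proved only for stable weights, so it does not cover unpenalized least squares with arbitrarily large signed coefficients. Second, the weights that attain it may be negative, so for weights in the simplex we have a lower bound in the critical window but not the exact limit. Third, Theorem 3 is specific to normal components. Its factor $\ell^{3d/2}$ is the product of $\ell^d$ from the scales and $\ell^{d/2}$ from the tails, and we expect other tails to give other boundaries.
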